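# WITHIN ONE DOUBLING OF SCALE: WHAT RELAXED DIVERSITY MEASURES ON A METRIC SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) obtained a tractable axiomatic diversity measure $\mathrm{Div}_\mu$ by replacing maximum diversity $D_{\max}$ with a semidefinite relaxation $g$ and averaging over the scale $\theta$. The replacement is exact for dissimilarities of negative type, but its error elsewhere was not studied. We ask what it measures when only the triangle inequality is known. **On every finite metric space, $D_{\max}(\theta)\le g(\theta)\le D_{\max}(2\theta)$.** The upper bound can be asymptotically tight at all scales at once, and no polynomial-time quantity achieves a factor below 2 unless $\mathsf P=\mathsf{NP}$. At a single scale the relaxation overestimates by at most $\sqrt n$, and this exponent is optimal for efficient algorithms. Averaging turns the error into a constant exactly when the tail of $\mu$ is doubling. For the default density the constant is at most 4. We also prove a converse to exactness: for distances that add a fixed cost over coordinates, either the cost is of negative type, or the single-scale error is unbounded and maximum diversity is NP-hard to approximate within any constant. Finally, one greedy ordering approximates the best $k$-subset for the default $\mathrm{Div}_\mu$ within $12+\varepsilon$, for every $k$.

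## 1 INTRODUCTION

Graphs, strings and molecules are often compared by distances that satisfy the triangle inequality but are not Euclidean. Shortest-path, edit and $\ell_\infty$ distances are examples. A diversity score for such objects is useful only if we know what its value means.

Maximum diversity (Leinster & Meckes, 2016) has a clear meaning. It is the reciprocal of the smallest expected similarity $e^{-\theta d}$ between two independent draws from a distribution on the collection. Anonymous (2026) showed that its average over scales, which we call $\mathrm{Max}_\mu$, satisfies the three axioms of Mironov & Prokhorenkova (2025). To obtain polynomial-time evaluation, that paper allows the two draws to be correlated. The resulting measure $\mathrm{Div}_\mu$ keeps the axioms and equals $\mathrm{Max}_\mu$ on inputs of negative type. On arbitrary dissimilarities the two can differ by a factor $n^{1-o(1)}$ (Appendix B). General metrics lie between these cases.

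**Question.** On a general metric space, does the relaxed score still describe maximum diversity? Does the answer depend on how the scales are averaged?

Both answers are yes:

(i) The relaxation misjudges the *scale* by at most a factor of two (Theorem 1). No efficient algorithm does better unless $\mathsf P=\mathsf{NP}$ (Theorem 3).

(ii) The worst ratio $\mathrm{Div}_\mu/\mathrm{Max}_\mu$ lies between $(1+\Gamma)/2$ and $\Gamma$, where $\Gamma$ is the doubling constant of the tail of $\mu$ (Theorem 5). The default density has $\Gamma=4$. For the exponential density the ratio reaches $n^{1/2-o(1)}$ (Proposition 6).

(iii) For coordinatewise distances and for the spaces $\ell_p$, negative type is necessary for exactness on all collections (Theorem 7 and Corollary 8).

**How the bound works** Place weights on the objects so that, at scale $2\theta$, each object receives total similarity at least one. Represent each object by the normalized list of contributions it receives. In the inner product of two such lists, half of each exponent pays for the triangle inequality, and Cauchy–Schwarz absorbs the other half. The Gram matrix then certifies that $g(\theta)$ is at most the total weight.

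**Optimization** The weights need not be optimal and can be found greedily. This gives a global guarantee for subset selection (Theorem 9), a problem for which Anonymous (2026) gives NP-hardness and local improvement rules.

**Paper organization** Sections 2 and 3 cover earlier work and notation. Section 4 treats one scale and Section 5 the average. Sections 6 and 7 concern exactness and subset selection, and Section 8 describes what remains open. All proofs are in the appendices.

## 2 Related work

Leinster & Meckes (2016) proved that maximum diversity is NP-hard for general similarity matrices. Anonymous (2026) extended this to exponential similarities, using dissimilarities that need not be metric. The logarithm of maximum diversity is studied as the maximum entropy, or complexity, of a metric space (Leinster & Roff, 2021; Aishwarya et al., 2025). Meckes (2015) compared maximum diversity with packing and covering numbers to recover Minkowski dimension. We know of no earlier determination of its approximability on metrics. The recent axiomatic measure of Ban et al. (2026) is restricted to Euclidean inputs.

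The relaxation is a weighted form of the theta functions of Lovász (1979) and Schrijver (1979). Gökmen & Yıldırım (2022) study its exactness for individual matrices. Our certificate is a vector representation with a handle, in Lovász's sense. Dalai (2015) developed such representations for edge weights $e^{-d}$ in coding theory. What is new here is a representation built from the same metric at twice the scale.

Factors of two from the triangle inequality are familiar in clustering and dispersion (Gonzalez, 1985; Ravi et al., 1994). Negative type is known to make dispersion easier (Cevallos et al., 2016). Emmerich et al. (2026) use two-distance metrics to prove that selecting a subset of largest magnitude is NP-hard.

Our examples borrow the alternating high-girth metric of Charikar et al. (2009) and a polynomial of Charikar (2002). The $\ell_p$ examples are related to the bipartite distance patterns of David et al. (2019).

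## 3 Setting

We use the notation of Anonymous (2026). A dissimilarity $D=(d_{ij})$ on $n$ objects is a symmetric nonnegative matrix with zero diagonal, in which objects at distance zero have equal rows. It is a *metric* if it satisfies the triangle inequality, so duplicates are allowed. It has *negative type* if $x^\top Dx\le0$ whenever $\mathbf 1^\top x=0$.

Write $\Delta_n$ for the probability simplex, $J=\mathbf 1\mathbf 1^\top$, $\ge$ for the entrywise order and $\succeq$ for the semidefinite order. Put $Z_\theta=(e^{-\theta d_{ij}})$ and
$$\mathcal F_n=\{P:\ P\succeq0,\ P\ge0,\ \langle J,P\rangle=1\}.$$
Maximum diversity and its relaxation are defined by
$$\frac1{D_{\max}(\theta)}=\min_{p\in\Delta_n}p^\top Z_\theta p,\qquad \frac1{g(\theta)}=\min_{P\in\mathcal F_n}\langle Z_\theta,P\rangle .$$
Both are continuous and nondecreasing in $\theta$, and neither increases on passing to a subcollection. They satisfy $1\le D_{\max}\le g\le n$, and they coincide when $D$ has negative type (Anonymous, 2026, Section 6.2 and Appendix C).

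Throughout, $\mu$ is a probability measure on $(0,\infty)$ whose tail $\tau(T)=\mu((T,\infty))$ is positive for every $T$. Set
$$\mathrm{Max}_\mu(D)=\int D_{\max}(\theta)\,\mu(d\theta),\qquad \mathrm{Div}_\mu(D)=\int g(\theta)\,\mu(d\theta).$$
The *default* density is $2/(1+\theta)^3$, with $\tau(T)=(1+T)^{-2}$. Computational statements concern rational inputs and a fixed $\mu$.

## 4 Step 1: a single scale

We connect the two quantities through the linear program
$$L(\theta)=\min\{\mathbf 1^\top w:\ w\ge0,\ Z_\theta w\ge\mathbf 1\}.$$

**Theorem 1 (Scale sandwich).** *For every finite metric and every $\theta>0$,*
$$D_{\max}(\theta)\le g(\theta)\le L(2\theta)\le D_{\max}(2\theta).$$
*Moreover, $L(2\theta)\le1/(p^\top Z_{2\theta}p)$ for every local minimizer $p$ of this quadratic form on $\Delta_n$.*

Thus even the worst local optimum at scale $2\theta$ scores at least as high as the global optimum at scale $\theta$. Error in scale can also be traded for error in value.

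**Corollary 2 (Scale against value).** *For every metric on $n$ objects and every $c\in[1,2]$,*
$$g(\theta)\le n^{1-c/2}D_{\max}(c\theta).$$
*In particular $g(\theta)\le\sqrt n\,D_{\max}(\theta)$. Also $\log g(\theta)\le2\log D_{\max}(\theta)$.*

The whole tradeoff is optimal, both for this relaxation and for efficient algorithms in general.

**Theorem 3 (Optimality).**

*(i) Along one sequence of finite metrics, $D_{\max}(\theta)\to e^{\theta/2}$ and $g(\theta)\to e^{\theta}$ for every $\theta>0$.*

*(ii) There are arbitrarily large metrics with $g(1)\ge n^{1-c/2-o(1)}D_{\max}(c)$ for all $c\in[1,2]$.*

*(iii) Let $1\le c<2$ and $0<\varepsilon\le1-c/2$. Given a metric, it is NP-hard to find a number between $D_{\max}(1)$ and $n^{1-c/2-\varepsilon}D_{\max}(c)$. It is also NP-hard to approximate $\log D_{\max}(1)$ within any constant below 2.*

The approximation threshold for the maximum entropy of a finite metric space is therefore exactly 2.

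## 5 Step 2: averaging over scales

Anonymous (2026) averages over scales to make the axioms strict. Averaging has a second effect: an error in scale costs little if $\mu$ weights neighboring scales comparably.

**Definition 4 (Doubling tail).** Let $\Gamma=\sup_{T>0}\tau(T)/\tau(2T)$. The tail of $\mu$ is *doubling* if $\Gamma<\infty$.

**Theorem 5 (Error after averaging).** *With the supremum taken over all finite metrics,*
$$\frac{1+\Gamma}2\le\sup_D\frac{\mathrm{Div}_\mu(D)}{\mathrm{Max}_\mu(D)}\le\Gamma .$$
*Hence the ratio is bounded if and only if the tail is doubling. Approximating $\mathrm{Max}_\mu$ on metrics within any constant below $1+(1-1/\sqrt2)(\Gamma-1)$ is NP-hard. Under the Unique Games Conjecture, the same holds for any constant below $(1+\Gamma)/2$.*

For the default density this gives, on every metric of every size,
$$\mathrm{Max}_\mu\le\mathrm{Div}_\mu\le4\,\mathrm{Max}_\mu .$$
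Some loss is unavoidable, since approximation within $1.87$ is already NP-hard.

The exponential density satisfies the same axioms and is equally tractable (Anonymous, 2026, Section 6.1). It behaves very differently here.

**Proposition 6 (Exponential density).** *For $\mu(d\theta)=e^{-\theta}d\theta$ there are arbitrarily large metrics with $\mathrm{Div}_\mu\ge n^{1/2-o(1)}\mathrm{Max}_\mu$. Approximating $\mathrm{Max}_\mu$ on metrics within $n^{1/2-\varepsilon}$ is NP-hard for every $\varepsilon\in(0,1/2)$.*

## 6 Exactness and negative type

A particular collection can have an exact relaxation without being of negative type. This cannot persist when objects have many attributes.

Fix a rational dissimilarity $C$ on a finite alphabet. A *$C$-collection* is a finite collection of words of a common length, with $d(x,y)=\sum_r C_{x_ry_r}$.

**Theorem 7 (Dichotomy).**

*(i) If $C$ has negative type, then $g=D_{\max}$ on every $C$-collection at every scale.*

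*(ii) Otherwise $g(\theta)/D_{\max}(\theta)$ is unbounded over $C$-collections and scales. Given a $C$-collection and a rational $\theta$, approximating $D_{\max}(\theta)$ within any constant is NP-hard.*

**Corollary 8 (The spaces $\ell_p$).** *For $1\le p\le2$ the relaxation is exact on all finite subsets of $\ell_p$. For every $p\in(2,\infty]$ its ratio to maximum diversity on such subsets is unbounded.*

By Theorem 5, the default average still has ratio at most 4 in every $\ell_p$.

## 7 Optimizing diversity

We construct a soft version of farthest-first traversal (Gonzalez, 1985). Consider a metric on $n\ge2$ distinct objects; any duplicates can be listed last. Let $d_{\min}$ and $d_{\max}$ be its smallest and largest positive distances. Fix $\eta\in(0,1]$ and put $\phi_j=(1+\eta)^j/d_{\max}$.

**The ordering** Begin with an empty list $S$. In pass $j=0,1,\dots$, visit each unlisted object $x$ and append it if the current list satisfies
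$$\sum_{z\in S}e^{-\phi_jd_{xz}}\le1. \tag{1}$$
A pass takes $O(n^2)$ operations. Every object has been listed once $\phi_j\ge(\log n)/d_{\min}$. Let $S_k$ consist of the first $k$ objects.

**Theorem 9 (One ordering for all sizes and scales).** *For every $k\le n$ and $\theta>0$, the maximum diversity of $S_k$ at scale $2(1+\eta)\theta$ is at least $\frac13\min\{k,g(\theta)\}$, where $g$ refers to the whole collection. For the default density,*
$$\max_{|U|\le k}\mathrm{Div}_\mu(U)\le12(1+\eta)^2\,\mathrm{Max}_\mu(S_k).$$
*For any doubling tail, the same list achieves the factor $3\Gamma^2$.*

Since $\mathrm{Max}_\mu\le\mathrm{Div}_\mu$, the list is approximately optimal for both measures. It is computed without evaluating either one and without knowing $\mu$.

## 8 Discussion

**Choice of density** The axioms only require every tail of $\mu$ to have positive mass. On general metrics, a doubling tail is the further condition under which $\mathrm{Div}_\mu$ keeps the meaning of maximum diversity up to a constant.

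**Weaker triangle inequalities** Suppose only that $d_{ij}\le\kappa(d_{ik}+d_{kj})$. Then Theorem 1 holds with $2\kappa\theta$ in place of $2\theta$, by the same proof, and the default ratio is at most $4\kappa^2$.

**Limitations** We have not determined the worst ratio for the default density, which lies in $[5/2,4]$. The selection constant 12 is not claimed to be optimal. Our lower bounds are worst-case constructions and say nothing about typical data.

## 9 Conclusion

On a metric space, relaxed diversity equals maximum diversity at some scale between $\theta$ and $2\theta$. Efficient computation cannot narrow this interval unless $\mathsf P=\mathsf{NP}$. A doubling tail converts it into a constant-factor guarantee for both evaluation and subset selection.

## A PROOF OF THE SCALE SANDWICH

*Proof of Theorem 1.* The first inequality holds because $pp^\top\in\mathcal F_n$ for every $p\in\Delta_n$.

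For the second, write $Z=Z_\theta$ and $Y=Z_{2\theta}$. The triangle inequality gives
$$\sqrt{Y_{ik}Y_{jk}}\le Z_{ij}\qquad\text{for all }i,j,k. \tag{2}$$
Let $w\ge0$ satisfy $W:=Yw\ge\mathbf 1$. Define vectors $u_i,f\in\mathbb R^n$ by
$$u_i(k)=\frac{\sqrt{w_k}\,Y_{ik}}{\sqrt{W_i}},\qquad f(k)=\sqrt{\frac{w_k}{\mathbf 1^\top w}},$$
and let $K$ be the Gram matrix of the $u_i$. By (2) and Cauchy–Schwarz,
$$K_{ij}=\frac{\sum_kw_kY_{ik}Y_{jk}}{\sqrt{W_iW_j}}\le Z_{ij}\,\frac{\sum_k\sqrt{w_kY_{ik}}\sqrt{w_kY_{jk}}}{\sqrt{W_iW_j}}\le Z_{ij}.$$
Since $f$ is a unit vector, $K\succeq hh^\top$, where
$$h_i=\langle u_i,f\rangle=\sqrt{W_i/\mathbf 1^\top w}\ge(\mathbf 1^\top w)^{-1/2}.$$
For $P\in\mathcal F_n$ we use $P\ge0$, then $P\succeq0$, then $P\ge0$ again:
$$\langle Z,P\rangle\ge\langle K,P\rangle\ge h^\top Ph\ge\frac{\langle J,P\rangle}{\mathbf 1^\top w}=\frac1{\mathbf 1^\top w}.$$
Thus $g(\theta)\le L(2\theta)$.

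Finally, let $p$ be a local minimizer of $p^\top Yp$. The derivative toward each vertex of the simplex is nonnegative, so $(Yp)_i\ge p^\top Yp$ for all $i$. Hence $w=p/(p^\top Yp)$ is feasible for $L(2\theta)$. Choosing a global minimizer gives the third inequality. □

*Proof of Corollary 2.* Jensen's inequality gives $p^\top Z_{2\theta}p\ge(p^\top Z_{c\theta}p)^{2/c}$ on $\Delta_n$. Therefore
$$g(\theta)\le D_{\max}(2\theta)\le D_{\max}(c\theta)^{2/c}.$$
Taking $c=1$ gives the logarithmic bound. For the other bound, write $g=g^{1-c/2}g^{c/2}$ and use $g\le n$. □

## B DISSIMILARITIES BUILT FROM GRAPHS

Let $G$ have $v$ vertices, adjacency matrix $A$ and independence number $\alpha$. Schrijver's parameter $\vartheta'\in[\alpha,v]$ is given by
$$1/\vartheta'=\min\{\operatorname{tr}P:\ P\in\mathcal F_v,\ P_{ij}=0\text{ on edges}\}.$$
Dropping entrywise nonnegativity defines Lovász's $\vartheta$. We use the following published results, in which $\varepsilon>0$ is arbitrarily small.

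- **(F1)** $\min_{q\in\Delta_v}q^\top(I+A)q=1/\alpha$ (Motzkin & Straus, 1965).
- **(F2)** There are arbitrarily large graphs with $\alpha=v^{o(1)}$ and $\vartheta=v^{1-o(1)}$ (Feige, 1997).
- **(F3)** Fix $\gamma\in(0,1)$. As $N\to\infty$ with $\gamma N$ an even integer, subsets of $\{\pm1\}^N$ avoiding Hamming distance $\gamma N$ have size $o(2^N)$ (Frankl & Rödl, 1987).
- **(F4)** For infinitely many $r$ there are connected $r$-regular graphs of arbitrarily large girth with least eigenvalue at least $-2\sqrt r$ (Lubotzky et al., 1988).
- **(F5)** Distinguishing $\alpha\ge v^{1-\varepsilon}$ from $\alpha\le v^\varepsilon$ is NP-hard (Zuckerman, 2007).
- **(F6)** Distinguishing $\alpha\ge(\beta-\varepsilon)v$ from $\alpha\le\varepsilon v$ is NP-hard for $\beta=1-1/\sqrt2$ (Khot et al., 2023). Under the Unique Games Conjecture this holds for $\beta=1/2$ (Khot & Regev, 2008).
- **(F7)** For every constant $R$ there is a degree bound under which approximating $\alpha$ within $R$ is NP-hard (Alon et al., 1995).

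The next lemma records two known gaps in the form we need.

**Lemma 10.** *(i) There are arbitrarily large graphs with $\alpha=v^{o(1)}$ and $\vartheta'=v^{1-o(1)}$. (ii) For each $\varepsilon>0$ there are arbitrarily large graphs with $\alpha\le\varepsilon v$ and $\vartheta'\ge(1/2-\varepsilon)v$.*

*Proof.* (i) Take $X\succeq0$ of trace one, vanishing on edges, with $\langle J,X\rangle=\vartheta$. Write $X_{ij}=x_ix_j\langle u_i,u_j\rangle$ with $x_i\ge0$ and unit vectors $u_i$. The matrix $X'_{ij}=x_ix_j\langle u_i,u_j\rangle^2$ is positive semidefinite and nonnegative, has trace one, and vanishes on edges. By Cauchy–Schwarz,
$$\vartheta^2\le\Big(\sum_ix_i\Big)^2\langle J,X'\rangle\le v\vartheta'.$$
Now apply (F2).

(ii) Fix a rational $\rho\in(0,1)$ and join $x,y\in\{\pm1\}^N$ when $\langle x,y\rangle=-\rho N$. By (F3), $\alpha=o(v)$ along suitable $N$. Following Charikar (2002), let
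$$f(u)=u^{2m}+2m\rho^{2m-1}u+(2m-1)\rho^{2m}.$$
This polynomial is convex, attains its minimum $0$ at $-\rho$, and has nonnegative coefficients. So $F_{xy}=f(\langle x,y\rangle/N)$ is nonnegative, vanishes on edges, and satisfies $F\succeq f(0)J$. It follows that $\vartheta'\ge vf(0)/f(1)$. As $\rho\to1$, the quotient $f(0)/f(1)$ tends to $(2m-1)/(4m)$. Take $m$ large. □

For $0<a<b$, the *blow-up* $B(G,M,a,b)$ has a cluster of $M$ objects for each vertex, so $n=vM$. Objects in adjacent clusters are at distance $a$. All other distinct objects, including those in a common cluster, are at distance $b$. This is a metric when $b\le2a$.

**Lemma 11 (Scores of a blow-up).** *Put $t=e^{-\theta a}$ and $s=e^{-\theta b}$. At scale $\theta$:*

*(i) $1/D_{\max}\le s+(1-s)/(M\alpha)$, with equality if $M(t-s)\ge1$;*

*(ii) $s\le1/g\le s+(1-s)/(M\vartheta')$;*

*(iii) $1/D_{\max}\le t+1/n$;*

*(iv) if $M=1$, then $D_{\max}\le\alpha/t$.*

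*Proof.* We have $Z_\theta=sJ+(1-s)I+(t-s)A\otimes J_M$. For given cluster masses $q\in\Delta_v$, the quadratic form is smallest when mass is spread evenly within clusters. Its value is then
$$s+\frac{1-s}M\|q\|^2+(t-s)\,q^\top Aq.$$
Taking $q$ uniform on a largest independent set gives the inequality in (i). If $M(t-s)\ge1$, the value is at least $s+\frac{1-s}Mq^\top(I+A)q$, and (F1) gives equality.

For (ii), all entries of $Z_\theta$ are at least $s$, and we may test $P\otimes J_M/M^2$ with $P$ optimal for $\vartheta'$. For (iii), test the uniform distribution. For (iv), use $Z_\theta\ge t(I+A)$ and (F1). □

For $B(G,1,\delta,1/\delta)$, which is generally not a metric, $Z_\theta\to I+A$ as $\delta\to0$. Hence $\mathrm{Max}_\mu\to\alpha$ and $\liminf\mathrm{Div}_\mu\ge\vartheta'$. Lemma 10(i) gives the ratio $n^{1-o(1)}$ quoted in the introduction.

## C OPTIMALITY AT A SINGLE SCALE

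*Proof of Theorem 3(i).* For an integer $K\ge3$, put $\rho=1-1/K$ and $\xi=\rho^{K^2}\le e^{-K}$. Choose a graph from (F4) with degree $r\ge K$ and girth greater than $K^4$. Let $h$ be its path distance. For distinct vertices define
$$d_{xy}=\frac{1-(-\rho)^{h(x,y)}}2+3\xi .$$

**Small subsets** Let $S$ have at most $K$ vertices. For each pair in $S$ with $h(x,y)\le K^2$, choose a shortest path. These paths have fewer than $K^4$ edges in total, so together with $S$ they form a forest.

Give one root in each component an independent uniform sign. Propagate the signs, flipping independently across each edge with probability $(1+\rho)/2$. Two signs $\sigma_x,\sigma_y$ at forest distance $\ell$ have correlation $(-\rho)^\ell$, and signs in different components are uncorrelated.

For $x,y\in S$ with $h(x,y)\le K^2$, the correlation is therefore $(-\rho)^{h(x,y)}$. For the other pairs, both the correlation and $(-\rho)^{h(x,y)}$ have absolute value at most $\xi$. Thus, for distinct $x,y\in S$,
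$$\Pr[\sigma_x\ne\sigma_y]+2\xi\le d_{xy}\le\Pr[\sigma_x\ne\sigma_y]+4\xi. \tag{3}$$
Disagreement probabilities satisfy the triangle inequality, so (3) applied to triples shows that $d$ is a metric.

**Independent draws** Among $K$ signs, at most $K^2/2$ ordered pairs disagree. By (3), any list of $K$ vertices, with repetition allowed, has total distance at most $K^2/2+4\xi K(K-1)$ over ordered pairs. Drawing the list independently from $p$ gives
$$p^\top Dp\le\frac K{2(K-1)}+4\xi\qquad\text{for every }p\in\Delta_n.$$
By Jensen's inequality, $p^\top Z_\theta p\ge e^{-\theta p^\top Dp}$. Hence $\limsup_{K}D_{\max}(\theta)\le e^{\theta/2}$.

**Correlated draws** The matrix $P=(A+2\sqrt r\,I)/(n(r+2\sqrt r))$ belongs to $\mathcal F_n$ and has trace at most $2/\sqrt r$. Its remaining mass lies on edges, where $d\ge1-1/(2K)$. Hence $\liminf_Kg(\theta)\ge e^\theta$.

These two estimates hold for every $\theta$. Together with $g(\theta)\le D_{\max}(2\theta)$, they force both $g(\theta)$ and $D_{\max}(2\theta)$ to converge to $e^\theta$. □

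*Proof of Theorem 3(ii) and (iii).* Use $B(G,1,a,2a)$ with $a=\lceil\frac12\log n\rceil$. At scale 1 we have $s\le1/n$, so Lemma 11 gives
$$D_{\max}(1)\ge\alpha/2,\qquad g(1)\ge\vartheta'/2,\qquad D_{\max}(c)\le e^2n^{c/2}\alpha .$$
Lemma 10(i) proves (ii).

A number as in (iii) lies between $\alpha/2$ and $e^2n^{1-\varepsilon}\alpha$. It therefore decides (F5) with parameter $\varepsilon/3$. For the last claim, use (F5) with a small parameter $\varepsilon'$. In its two cases, $\log D_{\max}(1)/\log n$ is at least $1-\varepsilon'-o(1)$ and at most $1/2+\varepsilon'+o(1)$, respectively. □

## D AVERAGING OVER SCALES

**Lemma 12 (Cost of changing scale).** *For $c\ge1$ let $\Gamma_c=\sup_{T>0}\tau(T/c)/\tau(T)$. If $F$ is positive, bounded, continuous and nondecreasing, then*
$$\int F(c\theta)\,\mu(d\theta)\le\Gamma_c\int F(\theta)\,\mu(d\theta).$$
*Here $\Gamma_2=\Gamma$, and $\Gamma_c\le\Gamma^2$ for $c\le4$. The default density has $\Gamma_c=c^2$.*

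*Proof.* Each nonempty set $\{\theta>0:F(\theta)>u\}$ is a ray $(T,\infty)$ with $T\ge0$. The corresponding set for $F(c\theta)$ is $(T/c,\infty)$. Compare their masses and integrate over $u$. The remaining claims follow from the definitions. □

*Proof of Theorem 5.* Theorem 1 and Lemma 12 give the upper bound.

For the other claims, fix a rational $T>0$ and an integer $r\ge3$. Put $\delta=1/r$ and $T'=(1+\delta)^2T<2T$. Given $G$, use the metric $B(G,M,b/2,b)$, where $M=v^{r+1}$ and $b$ is an integer within one of $\log M/((1+\delta)T)$. It can be constructed in polynomial time.

At each fixed scale,
$$s=\Theta\big(M^{-\theta/((1+\delta)T)}\big),\qquad t=\sqrt s .$$
Also $nM^{-1-\delta}=v^{-\delta}$. Since $s$ and $t$ decrease with $\theta$, Lemma 11 gives the following as $v\to\infty$, uniformly in $G$ and within each range.

- For $\theta\le T$, we have $Ms\to\infty$. So $D_{\max}\le g=o(n)$.
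- For $T'<\theta\le2T$, we have $ns\to0$ and $Mt\to\infty$. So $D_{\max}=(1+o(1))M\alpha$ and $g\ge(1-o(1))M\vartheta'$.
- For $\theta>2T'$, we have $nt\to0$. So both scores are $(1-o(1))n$.

The remaining scales form $(T,T']\cup(2T,2T']$. Their mass $e_r$ tends to zero as $r\to\infty$. Writing $\tau_1=\tau(T)$ and $\tau_2=\tau(2T)>0$, we obtain
$$\left|\frac{\mathrm{Max}_\mu}n-\tau_2-(\tau_1-\tau_2)\frac\alpha v\right|\le e_r+o(1), \tag{4}$$
$$\frac{\mathrm{Div}_\mu}n\ge\tau_2+(\tau_1-\tau_2)\frac{\vartheta'}v-e_r-o(1).$$

Take $r$ large and use Lemma 10(ii) with $\varepsilon$ small. This shows that the supremum of the ratio is at least $(1+\tau_1/\tau_2)/2$. Likewise, (4) turns the two cases of (F6) into a gap arbitrarily close to $1+\beta(\tau_1/\tau_2-1)$. Since $\tau$ is right-continuous, the supremum of $\tau_1/\tau_2$ over rational $T$ is $\Gamma$. □

*Proof of Proposition 6.* Use $B(G,1,1,2)$. Lemma 11(iv) gives
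$$\mathrm{Max}_\mu\le\int_0^\infty\min\{n,\alpha e^\theta\}e^{-\theta}\,d\theta\le\alpha\log n+1.$$
The scales $\theta\ge\frac12\log\alpha$ have mass $\alpha^{-1/2}$, and on them $D_{\max}\ge\alpha/2$ by Lemma 11(i). Thus $\mathrm{Max}_\mu\ge\sqrt\alpha/2$. In the same way, Lemma 11(ii) gives $\mathrm{Div}_\mu\ge\sqrt{\vartheta'}/2$. Apply Lemma 10(i) and (F5). □

## E THE CONVERSE TO EXACTNESS

**Lemma 13 (Realizing blow-ups by words).** *Suppose the rational cost $C$ is not of negative type. There is a constant $\lambda>0$, depending only on $C$, with the following property. Given $M$ and a partition of the edges of $G$ into $m\ge1$ matchings, one can construct a $C$-collection with distances $B(G,M,a,b)$, where $a/b=1-\lambda/m$. The time is polynomial in $v$, $M$ and $m$.*

*Proof.* Let $\nu$ be the uniform distribution on the alphabet. By hypothesis there is a rational zero-sum vector $\sigma_+$ with $\sigma_+^\top C\sigma_+>0$. Two letters at positive distance give a rational zero-sum vector $\sigma_-$ with $\sigma_-^\top C\sigma_-<0$.

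Scale these vectors so that the four distributions $\nu\pm\sigma_+$ and $\nu\pm\sigma_-$ are strictly positive. Let $Q$ be a common denominator of their entries. Choose positive integers $n_+,n_-$ with
$$n_+\,\sigma_+^\top C\sigma_+=-n_-\,\sigma_-^\top C\sigma_-=:\gamma .$$

**One block of coordinates** Suppose each cluster $i$ is assigned one of the four distributions, say $\nu_i$. Label the $vM$ objects by distinct vectors $u\in\{0,1\}^\ell$, where $\ell=\lceil\log_2(vM)\rceil$. Index $N=Q^{\ell+1}$ coordinates by $(z_0,z)\in\mathbb Z_Q\times\mathbb Z_Q^\ell$.

Over a uniform coordinate, the values $z_0+\langle z,u\rangle$ are uniform and pairwise independent, because two labels differ by $\pm1$ in some position. In cluster $i$, convert these values to letters by a map that sends the uniform distribution to $\nu_i$. This block contributes exactly $N\nu_i^\top C\nu_j$ to the distance between distinct objects of clusters $i$ and $j$, including when $i=j$.

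**One matching** Let $A'$ be the adjacency matrix of a matching. Take a Sylvester–Hadamard matrix of order $H\in(v,2v]$ and assign distinct nonconstant rows to the vertices. For each matched pair $i<j$, replace the row of $j$ by the row of $i$, and call the resulting vectors $c_i^+$. Define $c_i^-$ in the same way, using the negative of the row of $i$ as the replacement. All these vectors sum to zero, and
$$\langle c_i^\pm,c_j^\pm\rangle=H(I\pm A')_{ij}.$$

For either family $c$ and either vector $\sigma$, concatenate the $H$ blocks with $\nu_i=\nu+c_i(r)\sigma$, for $r=1,\dots,H$. The terms linear in $\sigma$ cancel, leaving the contribution
$$N\big(H\,\nu^\top C\nu+\langle c_i,c_j\rangle\,\sigma^\top C\sigma\big).$$
Use $n_-$ copies of the pair $(c^+,\sigma_-)$ and $n_+$ copies of $(c^-,\sigma_+)$. The identity terms cancel, and the total is
$$NH\big((n_++n_-)\,\nu^\top C\nu-2\gamma A'_{ij}\big).$$

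**All matchings** Concatenating over the matchings gives a blow-up with
$$b=mNH(n_++n_-)\,\nu^\top C\nu,\qquad b-a=2NH\gamma.$$
Every block contributes a positive amount, so $a>0$. The ratio $a/b$ has the stated form. Since $Q$ is fixed, $N$ is polynomial in $vM$. □

*Proof of Theorem 7.* Negative type is preserved by repeating objects, taking subcollections and adding dissimilarities. This gives (i).

For (ii), consider any blow-up with
$$M\ge6,\qquad(6/M)^{b/a}\le1/(vM). \tag{5}$$
When $b/a>1$ is fixed and $v\ge2$, a sufficiently large fixed power $M$ of $v$ satisfies (5). At $\theta=\lfloor\log(M/2)\rfloor/a$ we have $2/M\le t\le6/M$ and $s=t^{b/a}\le1/(vM)$. So $M(t-s)\ge1$, and Lemma 11 gives
$$M\alpha/2\le D_{\max}(\theta)\le M\alpha,\qquad g(\theta)\ge M\vartheta'/2. \tag{6}$$

In Lemma 13 the ratio $b/a$ does not depend on $M$. We may therefore fix a graph with $\vartheta'/\alpha$ as large as we wish, and then choose $M$ to satisfy (5). By (6), $g/D_{\max}$ is unbounded.

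A graph of maximum degree $\Delta$ splits greedily into $2\Delta$ matchings, some possibly empty. For fixed $\Delta$, the construction with (5) then takes polynomial time. By (6), approximating $D_{\max}(\theta)$ within $R$ approximates $\alpha$ within $2R$. Now apply (F7). □

*Proof of Corollary 8.* For $1\le p\le2$ the space $\ell_p$ has negative type (Schoenberg, 1938). The space $\ell_\infty$ contains every finite metric, so Theorem 3 applies to it.

For $2<p<\infty$, take $C_{xy}=|x-y|^p$ on $\{0,1,2\}$. Its quadratic form at $(1,-2,1)$ is $2^{p+1}-8>0$. In the construction of Lemma 13, rationality of $C$ was needed only to make the multiplicities $n_\pm$ integers. In $\ell_p$, any positive real multiplicity is obtained by scaling the coordinates by its $p$th root. Hence $B(G,M,a^{1/p},b^{1/p})$ embeds in $\ell_p$, with $b/a>1$ independent of $M$. Apply (5) and (6) to this blow-up. □

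## F THE GREEDY ORDERING

*Proof of Theorem 9.* If $2\theta\le\phi_0$, every entry of $Z_\theta$ is at least $e^{-1/2}$. Then $g(\theta)<3$ and the first claim is immediate.

Otherwise choose $j$ with $2\theta\le\phi_j\le2(1+\eta)\theta$, regarding passes after termination as empty. Let $w$ be the indicator vector of the list after pass $j$, and let $N=\mathbf 1^\top w$. Each listed object has similarity one to itself, and each unlisted object failed (1). Hence
$$Z_{2\theta}w\ge Z_{\phi_j}w\ge\mathbf 1,$$
and Theorem 1 gives $N\ge g(\theta)$.

Put $r=\min\{k,N\}$. Each of the first $r$ objects passed (1) at a scale at most $\phi_j$. At scale $2(1+\eta)\theta$, its total similarity to its predecessors is therefore at most one. The entries of the similarity matrix of $S_r$ sum to at most $3r$, so the uniform distribution on $S_r$ has diversity at least $r/3$. This proves the first claim.

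Every subset of size at most $k$ has relaxed score at most $\min\{k,g(\theta)\}$. Integrate the first claim and apply Lemma 12 with $c=2(1+\eta)\le4$ to obtain the other two. □

Exact comparisons in (1) are unnecessary. Suppose the test appends whenever the sum is at most $1$, and never when it exceeds $1+\eta$. The same proof then applies with $3+2\eta$ in place of $3$. For each fixed $\varepsilon>0$, this gives the factor $12+\varepsilon$ with polynomial bit complexity.
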